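# The Exact Cost of Relaxing Binary Attributes in Robustness Certificates for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zügner and Günnemann certify graph convolutional networks (GCNs) against at most $Q$ flips of binary node attributes by solving a linear program. A central theorem of their paper states that allowing fractional flips does not change its optimum. We show that this theorem is false, although their certificates remain sound. For GCNs with one hidden layer, we determine the worst-case gap exactly for every budget. Relative to the network's sensitivity to one flip, it equals

$$\max_\beta \mathbb E[\mathrm{Bin}(Q,\beta)-Q\beta]_+\sim\sqrt{Q/8\pi}.$$

The proof also gives an explicit bound $E$ on the total error of the linear program, and an attack with the same guarantee in expectation. When $Q$ is part of the input, no polynomial-time sound certificate always achieves error $(1-\varepsilon)E$ unless P = NP. This holds even with a single attribute and a single hidden unit.

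## 1 Introduction

In node classification, an adversary can change a prediction by editing a few attributes of the target or of nearby nodes. A robustness certificate proves that no admissible edit succeeds. The first such certificate for GCNs is due to Zügner and Günnemann [21]. Their adversary flips at most $q$ binary attributes per node and at most $Q$ in total.

Their method makes two relaxations. Each ReLU is replaced by a triangle, and binary flips are replaced by fractional ones. The first step is known to lose precision. The second is claimed to be exact (Theorem 4.2 and Corollary 4.5 of [21]), which would leave the ReLU relaxation as the only thing to improve.

We show that the second step also loses precision. How much does it lose, and can an efficient method recover the loss? We answer both questions for GCNs with one hidden layer, the architecture evaluated in [21].

1) *Exact gap:* Let $\Lambda$ be the sensitivity to one flip, defined in Section 3. Fractional flips lower the optimum by at most $\gamma_Q\Lambda$, where $\gamma_Q\sim\sqrt{Q/8\pi}$ has a closed form. This constant is best possible for every $Q$. We also obtain the exact constant for every local budget and degree bound.

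2) *Guarantees:* The linear program is within an explicit amount $E$ of the true worst-case margin. Rounding its solution gives an attack with expected error at most $E$. On networks with a convex margin, this is $O(\sqrt Q)\Lambda$, whereas the attack of [21] can have error $Q\Lambda/4$.

3) *Optimality:* The linear program certifies every node whose worst-case margin exceeds $E$. Unless P = NP, no polynomial-time sound method does so at $(1-\varepsilon)E$, with $Q$ part of the input. The bound $E$ has one term for each relaxation, and the constant in front of each term is optimal.

The main idea is to round a fractional perturbation so that the budgets hold exactly, while the number of flips in any fixed set is distributed as a sum of independent coins. For the lower bounds, we build graphs on which no binary perturbation does noticeably better than such coins.

## 2 Related Work

The certificate of [21] builds on the relaxation and dual of Wong and Kolter [20]. Later methods for graph networks use polyhedral abstractions [8] or mixed-integer programming [13]. Shapira and Drachsler-Cohen [17] describe the convex hull of $L_0$ attacks and note that passing to it is lossless for linear objectives. We quantify the loss for binary attributes when the objective contains ReLUs.

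Salman et al. [16] and Mao et al. [14] study the incompleteness of ReLU relaxations. Anderson et al. [3] bound the error neuron by neuron for continuous inputs. Our ReLU error term is of this elementary kind, and only its optimality is new. Weng et al. [19] prove logarithmic inapproximability of the smallest $L_1$ attack. We know of no earlier correction of the integrality claim, and of no published hardness threshold that matches this certificate.

The closest mathematical work is that of Barman, Fawzi and Fermé [5] on concave coverage. They combine rounding and convex order with a reduction in the style of Feige [11], and obtain sharp ratios governed by the Poisson distribution. Our single-unit instances are coverage problems whose threshold is proportional to the budget. There the Poisson bound is too large by a factor $\sqrt2$, and we need a different reduction. Charikar, Newman and Nikolov [7] prove hardness of square-root order for discrepancy, up to constants.

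The order $\sqrt Q$ is familiar from Maurey's sampling argument. Our rounding is pivotal sampling [9, 18], whose strong negative dependence was established by Brändén and Jonasson [6]. We include a short proof of the property we use.

## 3 Preliminaries

We consider a graph with attributes $X\in\{0,1\}^{N\times D}$ and the logits

$$\hat A\,\mathrm{ReLU}(\hat AXW^{(1)}+b^{(1)})\,W^{(2)}+b^{(2)}.$$

Let $\mathcal N_l(n)$ be the set of nodes within $l$ hops of $n$, including $n$. Then $\hat A_{nn'}=(|\mathcal N_1(n)||\mathcal N_1(n')|)^{-1/2}$ for $n'\in\mathcal N_1(n)$, and all other entries are zero.

Fix a target $t$, classes $y^*$ and $y$, and positive integer budgets $q,Q$. A *flip* is a pair $e=(n,d)$ of a node in $\mathcal N_2(t)$ and an attribute. A vector $p$ replaces $X_{nd}$ by $X_{nd}+(1-2X_{nd})p_{nd}$. The fractional perturbations form the polytope

$$\hat{\mathcal P}=\Big\{p:\ 0\le p_{nd}\le1,\quad \sum_d p_{nd}\le q\ \ \forall n,\quad \sum_{n,d}p_{nd}\le Q\Big\}.$$

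Its binary points form the admissible set $\mathcal P$.

A *neuron* is a pair $i=(n,j)$ of a node $n\in\mathcal N_1(t)$ and a hidden unit $j$. Its pre-activation is affine in $p$, say $z_i(p)=z_i(0)+\langle a_i,p\rangle$. The *output weight* of unit $j$ is $W^{(2)}_{jy^*}-W^{(2)}_{jy}$. With $\alpha_i$ equal to $\hat A_{tn}$ times this weight, the margin between the two classes is

$$f(p)=\alpha_0+\sum_i\alpha_i[z_i(p)]_+.$$

Let $R_i$ and $S_i$ be the minimum and maximum of $z_i$ over $\mathcal P$. These are the activation bounds of [21]. They also hold on $\hat{\mathcal P}$, which is the convex hull of $\mathcal P$ by Lemma 4.2. A neuron is *unstable* if $R_i<0<S_i$. We write $\mathcal I_{\rm cvx}$ and $\mathcal I_{\rm ccv}$ for the unstable neurons with $\alpha_i>0$ and $\alpha_i<0$, respectively.

For fixed $p$, minimizing over the triangles replaces $[z_i]_+$ by the chord $S_i(z_i-R_i)/(S_i-R_i)$ for $i\in\mathcal I_{\rm ccv}$, and leaves the other terms unchanged. Call the resulting convex function $g$. The exact problem, the mixed-integer program and the linear program of [21] have the values

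$$m=\min_{\mathcal P}f,\qquad \tilde m=\min_{\mathcal P}g,\qquad \hat m=\min_{\hat{\mathcal P}}g.$$

We have $\hat m\le\tilde m\le m$. The target is robust against class $y$ if $m>0$.

Finally, let $w_i(k)$ be the width $S_i-R_i$ when the global budget is $k$, with $w_i(0)=0$. The *sensitivity to one flip* is

$$\Lambda=\sum_{i\in\mathcal I_{\rm cvx}}\alpha_i\,w_i(1).$$

*Notations:* We write $[x]_+=\max(x,0)$ and $p(A)=\sum_{e\in A}p_e$. We often use that $\mathbb E[Y]_+=\frac12\mathbb E|Y|$ when $\mathbb EY=0$.

## 4 The Integrality Gap of the Certificate

### 4.1 A Counterexample

The claim of [21] is that $\tilde m=\hat m$. Take an isolated node with one attribute, equal to $0$, and the margin

$$f(p)=[2p-1]_++[1-2p]_+-\tfrac12.$$

Both binary inputs give $1/2$, while $p=1/2$ gives $-1/2$. Hence $m=\tilde m=1/2$ and $\hat m=-1/2$. The node is robust at every budget, but the linear program certifies no positive budget.

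The argument in [21] fixes optimal dual variables and finds a binary minimizer of the resulting linear function of $p$. However, a minimizer of the Lagrangian need not be primal optimal. In our example the Lagrangian is constant in $p$, and the only primal optimum is fractional. Soundness requires only $\hat m\le m$ and is unaffected.

**Problem 1.** *Given the budgets and a bound on the degrees, determine the supremum of $(\tilde m-\hat m)/\Lambda$ over all graphs, attributes and weights with $\Lambda>0$.*

### 4.2 Rounding Fractional Perturbations

Set $\gamma_0=0$ and

$$\gamma_k=\max_{0\le\beta\le1}\mathbb E\big[\mathrm{Bin}(k,\beta)-k\beta\big]_+.$$

**Lemma 4.1.** *The sequence $\gamma_k$ is nondecreasing, and $\gamma_k\sim\sqrt{k/8\pi}$. For $k\ge1$, the maximum is attained at some $\beta=j/(k+1)$, and*

$$\gamma_k=\max_{1\le j\le k}\ j\binom kj\frac{j^j(k+1-j)^{k+1-j}}{(k+1)^{k+1}}\le\sqrt{\frac{k+1}{8\pi}}.$$

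*Every sum $Y$ of at most $k$ independent Bernoulli variables satisfies $\mathbb E|Y-\mathbb EY|\le2\gamma_k$.*

For example, $\gamma_1=1/4$, $\gamma_2=8/27$, $\gamma_3=3/8$ and $\gamma_{12}\approx0.703$.

**Lemma 4.2.** *Given $p\in\hat{\mathcal P}$, one can sample $B\in\mathcal P$ with $\mathbb EB=p$, using linearly many arithmetic operations, such that the following holds. For every set $A$ of flips, $B(A)$ is distributed as a sum of at most $\max_{b\in\mathcal P}b(A)$ independent Bernoulli variables.*

Both proofs are in the appendix. To pass from counts to pre-activations, we discount the contribution of each further flip to the activation bounds:

$$\kappa_i=\sum_{k=1}^Q(\gamma_k-\gamma_{k-1})\big(w_i(k)-w_i(k-1)\big).$$

This uses the same lists of largest entries as the computation of $R_i$ and $S_i$.

**Lemma 4.3.** *The rounding satisfies $\mathbb E[z_i(B)-z_i(p)]_+\le\kappa_i$. For $i=(n,j)$, we have $\kappa_i\le\gamma_r w_i(1)$ with $r=\min(Q,q|\mathcal N_1(n)|)$.*

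*Proof.* Let $u$ be a nonnegative vector indexed by flips. Keep its $q$ largest entries at each node, and let $u_{(1)}\ge\dots\ge u_{(Q)}$ be the largest of those, padded with zeros. The maximum of $\langle u,\cdot\rangle$ at global budget $k\le Q$ is $u_{(1)}+\dots+u_{(k)}$.

For $x\ge0$, let $A_x=\{e:u_e>x\}$. An admissible perturbation has at most $k(x)=|\{k:u_{(k)}>x\}|$ flips in $A_x$. Moreover,

$$\langle u,B-p\rangle=\int_0^\infty\big(B(A_x)-p(A_x)\big)\,dx.$$

Lemmas 4.1 and 4.2 therefore give

$$\mathbb E|\langle u,B-p\rangle|\le2\int_0^\infty\gamma_{k(x)}\,dx=2\sum_{k=1}^Q(\gamma_k-\gamma_{k-1})u_{(k)}.$$

Apply this to $u=[a_i]_+$ and $u'=[-a_i]_+$. Since $w_i(k)-w_i(k-1)=u_{(k)}+u'_{(k)}$, we get $\mathbb E|z_i(B)-z_i(p)|\le2\kappa_i$. The difference has mean zero, which proves the first claim. The increments of $w_i$ are at most $w_i(1)$ and vanish for $k>q|\mathcal N_1(n)|$, which proves the second. ∎

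### 4.3 The Exact Gap

We define one error term for each relaxation:

$$E_{\rm bin}=\sum_{i\in\mathcal I_{\rm cvx}}\alpha_i\kappa_i,\qquad E_{\rm relu}=\sum_{i\in\mathcal I_{\rm ccv}}|\alpha_i|\frac{-R_iS_i}{S_i-R_i},\qquad E=E_{\rm bin}+E_{\rm relu}.$$

**Theorem 4.4.** *Fix positive integers $q,Q,\delta$ and let $r=\min(Q,q\delta)$. Every one-hidden-layer instance with $|\mathcal N_1(n)|\le\delta$ for all $n\in\mathcal N_1(t)$ satisfies*

$$\tilde m-\hat m\le E_{\rm bin}\le\gamma_r\Lambda.$$

*The supremum of $(\tilde m-\hat m)/\Lambda$ over these instances is exactly $\gamma_r$. With unrestricted degrees it is $\gamma_Q$, even for GCNs with one attribute and one hidden unit.*

For the last statement we encode a set system in the graph. Given sets $T_1,\dots,T_M\subseteq J$ and a threshold $\theta$, define

$$\varphi(x)=\frac1M\sum_{k=1}^M[\theta-x(T_k)]_+.\tag{1}$$

**Lemma 4.5.** *Let $Q\le|J|$, and let $\theta\in(0,Q]$ and $\xi\in(0,1)$ be rational. In time polynomial in the input size and $1/\xi$, one can construct an instance with one attribute, one hidden unit and global budget $Q$ such that:*

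- *all neurons have $\alpha_i>0$, and $\Lambda\le1+\xi$;*
- *$m=\tilde m$ is within $\xi$ of $\min\{\varphi(x):x\in\{0,1\}^J,\ x(J)\le Q\}$;*
- *$\hat m$ is within $\xi$ of the same minimum over $[0,1]^J$.*

The construction is in the appendix.

*Proof of Theorem 4.4.* Round a minimizer $p$ of $g$ over $\hat{\mathcal P}$. The affine terms of $g$ keep their expectation. For the other terms, $[z_i(B)]_+-[z_i(p)]_+\le[z_i(B)-z_i(p)]_+$. Lemma 4.3 gives

$$\tilde m\le\mathbb E\,g(B)\le\hat m+E_{\rm bin}\le\hat m+\gamma_r\Lambda.\tag{2}$$

For the lower bound, let $\beta=j/(r+1)$ attain $\gamma_r$, let $\theta=r\beta$, and let $|J|=s\ge r$. For each map $\psi:J\to\{1,\dots,r+1\}$, list the set $\{e:\psi(e)\le j\}$. A random set $T$ from this list contains each element independently with probability $\beta$.

Let $x$ be a nonnegative integer vector with $x(J)\le r$. We use the following standard fact.

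$(\ast)$ Among variables in an interval with a given mean, the one supported on the endpoints maximizes the expectation of every convex function.

By $(\ast)$, replacing each term $x_e\mathbf 1[e\in T]$ by an independent $\mathrm{Bin}(x_e,\beta)$ cannot increase (1). Hence

$$\varphi(x)\ge\mathbb E[r\beta-\mathrm{Bin}(r,\beta)]_+=\gamma_r.$$

In contrast, for the uniform vector $x_e=r/s$, the sum $x(T)$ has mean $\theta$ and standard deviation at most $r/(2\sqrt s)$. So $\varphi(x)\le r/(4\sqrt s)$.

Now take a clique on $\delta$ nodes with attribute set $J$ and $X=0$. For each listed set $T$, use a hidden unit with weight $-\delta$ on $T$, weight $0$ elsewhere, bias $\theta$ and output weight $1/M$. With $\alpha_0=0$, we get $f(p)=g(p)=\varphi(x)$ for $x_d=\sum_np_{nd}$, and $\Lambda\le1$. Binary perturbations have at most $r$ flips, and the vector $p_{nd}=r/(\delta s)$ lies in $\hat{\mathcal P}$. Thus

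$$\tilde m-\hat m\ge\gamma_r-\frac r{4\sqrt s}.$$

Let $s\to\infty$. For the last statement, apply Lemma 4.5 to the same set system with $r=Q$, and also let $\xi\to0$. ∎

In these examples $f=g$. Every method whose bound is valid on the convex hull $\hat{\mathcal P}$ therefore suffers the same loss, even if it treats all ReLUs exactly.

### 4.4 Guarantees for Certificates and Attacks

**Corollary 4.6.** *Let $B$ be the rounding of an optimal solution of the linear program. Then*

$$\hat m\le m\le\mathbb E f(B)\le\hat m+E.$$

*If $m>E$, the linear program certifies robustness. If $m<-E$, then $B$ is an adversarial example with probability at least $1-E/|m|$.*

*Proof.* The chord exceeds the ReLU by at most $-R_iS_i/(S_i-R_i)$. Hence $f\le g+E_{\rm relu}$, and (2) gives the displayed inequalities. For the last claim, apply Markov's inequality to $f(B)-m$, which is nonnegative and has mean at most $E$. ∎

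**Comparison with the dual attack:** The attack of [21] flips only attributes that strictly decrease the linear function given by the dual. Consider an isolated node with $X=0$ and $D=q=Q$ even, and let

$$f=[z]_++[-z]_+-\tfrac12,\qquad z=\sum_dp_d-Q/2.$$

Dual slopes $\Omega_1,\Omega_2$ give the linear function $(\Omega_1-\Omega_2)z-\frac12$. Both the default slopes and all optimal slopes satisfy $\Omega_1=\Omega_2$, so the attack flips nothing. Its error is $Q/2=Q\Lambda/4$. Rounding has expected error at most $\gamma_Q\Lambda$ whenever $\mathcal I_{\rm ccv}$ is empty, which is asymptotically smaller by a factor $\sqrt{\pi Q/2}$.

## 5 Limits of Efficient Certification

Theorem 4.4 leaves open whether cutting planes, semidefinite programs or combinatorial methods can give a better guarantee in polynomial time. We now show that they cannot improve either error term by a constant factor, unless P = NP.

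**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$, and let $Q$ be part of the input. It is NP-hard to distinguish $m<0$ from $m>(1-\varepsilon)E$ in each of the following classes of one-hidden-layer instances.*

*(a) There is one attribute and one hidden unit, whose output weight is positive. Here $m=\tilde m$ and $E=E_{\rm bin}$. The statement remains true with $\gamma_Q\Lambda$ in place of $E$.*

*(b) All output weights are negative, $q=1$, and the degrees of the neighbors of $t$ are bounded in terms of $\varepsilon$. Here $E=E_{\rm relu}$.*

*In both classes, it is also NP-hard to distinguish $m<-(1-\varepsilon)E$ from $m>0$.*

The proof is in the appendix. Both parts reduce from Label Cover, with flips representing labels and neurons adding up random signs attached to the labels. In (a), consistent labels cancel in pairs, while inconsistent labels leave the fluctuation of $Q$ independent coins. In (b), consistent labels drive a neuron close to an end of its range, while inconsistent labels leave it near the kink.

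**Discussion:** The budgets are essential to part (b). Suppose that they do not bind, so the inputs range over a box. Suppose also that all $\alpha_i<0$ and $R_i=-S_i$. By symmetry of the box, $2(\alpha_0-m)$ is the maximum of

$$\sum_i|\alpha_iz_i|+\Big|\sum_i\alpha_iz_i\Big|.$$

This is an $\infty\to1$ matrix norm, which a semidefinite program bounds from above within a factor $1.79$ [2]. Combined with $\alpha_0-m\le2E$, this gives a certificate with error at most $2E(1-1/1.79)<0.89E$. Under local budgets, Theorem 5.1 excludes a general guarantee of this kind.

**In summary:** For one hidden layer, and assuming P ≠ NP, the margin $E$ is the threshold for efficient certification. The linear program of [21], solved to optimality, attains it.

## 6 Conclusion

Relaxing binary attributes has a cost, and for GCNs with one hidden layer we determined its worst case exactly. The resulting error bound for the certificate of Zügner and Günnemann has optimal leading constants among polynomial-time methods, unless P = NP. These are worst-case results, and they are compatible with the small gaps that [21] reports on trained networks. Sharp constants for deeper networks remain open.

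## 7 Appendix

### 7.1 Proofs for Section 4

**Proof of Lemma 4.1.** Hoeffding [12] showed that, among sums of $k$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Padding with constant zeros gives both the last claim and monotonicity.

De Moivre's telescoping identity reads

$$\sum_{x=j}^k(x-k\beta)\binom kx\beta^x(1-\beta)^{k-x}=j\binom kj\beta^j(1-\beta)^{k+1-j}.$$

The maximum of the left side over $j$ is $\mathbb E[\mathrm{Bin}(k,\beta)-k\beta]_+$. For fixed $j$, the right side is largest at $\beta=j/(k+1)$. This proves the formula.

With $n=k+1$, Stirling's bounds show that the $j$-th term satisfies

$$\frac{j(n-j)}n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le\sqrt{\frac{j(n-j)}{2\pi n}}\le\sqrt{\frac n{8\pi}}.$$

The central limit theorem at $\beta=1/2$ gives the matching asymptotic lower bound. ∎

**Proof of Lemma 4.2.** Take a binary tree whose leaves are the flips, such that the flips of each graph node are the leaves of one subtree. Set $\lambda_e=p_e$ at the leaves. For a vertex $x$ with children $y,y'$, define

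$$c_x=\mathbf 1[\lambda_y+\lambda_{y'}>1],\qquad\lambda_x=\lambda_y+\lambda_{y'}-c_x\in[0,1].$$

We draw bits from the root downwards. The root bit is $1$ with probability $\lambda_{\rm root}$. Given the bit $s_x$, the children's bits satisfy $s_y+s_{y'}=s_x+c_x$. If this sum is $1$, a fresh coin sets $s_y=1$ with probability

$$\beta_x=\frac{\lambda_y}{\lambda_y+\lambda_{y'}}\ \text{ if }c_x=0,\qquad\beta_x=\frac{1-\lambda_{y'}}{2-\lambda_y-\lambda_{y'}}\ \text{ if }c_x=1,$$

where $0/0$ is read as $1/2$. Let $B$ consist of the leaf bits.

*Marginals and budgets.* By induction from the root, $\Pr(s_x=1)=\lambda_x$ for every $x$. So $\mathbb EB=p$. Let $k_x$ be the sum of the values $c$ in the subtree of $x$. Its leaves have total $k_x+\lambda_x$ under $p$ and total $k_x+s_x$ under $B$. Since $s_x=1$ occurs only if $\lambda_x>0$, the second total is at most the ceiling of the first. Hence $B\in\mathcal P$.

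*Counts.* Let $G_x^b$ be the generating polynomial of the number of selected leaves of $A$ below $x$, when the process starts at $x$ with bit $b$. Fix a complex $z$ with $\mathrm{Im}\,z>0$, and let

$$\mathcal C=\{w\ne0:0\le\arg w\le\arg z\}.$$

Both $\mathcal C$ and its set of reciprocals are convex. We claim that $G_x^0\ne0$ and $G_x^1/G_x^0\in\mathcal C$ at the point $z$.

At a leaf, $G^0_x=1$ and the ratio is $1$ or $z$. At an inner vertex, put

$$H=\beta_xG_y^1G_{y'}^0+(1-\beta_x)G_y^0G_{y'}^1.$$

- If $c_x=0$, then $G_x^0=G_y^0G_{y'}^0$ and $G_x^1=H$. The ratio is a convex combination of the children's ratios.
- If $c_x=1$, then $G_x^0=H$ and $G_x^1=G_y^1G_{y'}^1\neq0$. Now $G_x^0/G_x^1$ is a convex combination of the reciprocals of the children's ratios.

This proves the claim. At the root, the generating polynomial of $B(A)$ equals $G^0\cdot(1-\lambda+\lambda G^1/G^0)$, which is nonzero at $z$. Its coefficients are nonnegative, so all its roots are real and nonpositive. It therefore factors into Bernoulli generating polynomials. The number of factors is its degree, which is at most $\max_{b\in\mathcal P}b(A)$. ∎

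**Proof of Lemma 4.5.** Put $s=|J|$, $\nu=M+1$ and $\omega=\lceil8s\nu/\xi\rceil$. Take a clique on $\omega^2$ nodes with attribute $1$. One of them is $t$, and $M$ others represent the sets. For each $e\in J$, add a node with attribute $0$, adjacent to the sets containing $e$. Attach leaves to it until $|\mathcal N_1(e)|=\nu^2$. These leaves lie outside $\mathcal N_2(t)$.

Use $W^{(1)}=-\nu\omega$, $b^{(1)}=\theta+\nu\omega$ and output weight $\omega^2/M$. All neurons have $\alpha_i>0$, so $f=g$. Flips in the clique only increase pre-activations, so both minima are attained at vectors $p$ supported on $J$.

Every clique node has between $\omega^2$ and $\omega^2+s$ nodes in its neighborhood. Up to factors in $[1-s/\omega^2,1]$, the entries of $\hat A$ are therefore $1/\omega^2$ within the clique and $1/(\nu\omega)$ between a set and its elements. For $p$ supported on $J$, this gives

$$0\le z_n(p)-\big(\theta-p(T_n)\big)\le s\nu/\omega+s^2/\omega^2,$$

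where $T_n=\emptyset$ for clique nodes that represent no set.

Those nodes have $z_n\ge\theta>0$ under all perturbations, so they are stable. Their contribution to $f$ does not depend on the flips in $J$, and we choose a rational $\alpha_0$ that cancels it up to $\xi/2$. The set nodes have $\alpha_n\in[(1-s/\omega^2)/M,1/M]$. Since $\theta\le s$, we obtain

$$|f(p)-\varphi(p)|\le\xi/2+s\nu/\omega+2s^2/\omega^2\le\xi.$$

Finally, one flip lowers a pre-activation by at most $1$ or raises it by at most $\nu/\omega$. Hence $\Lambda\le1+\xi$. ∎

### 7.2 Proof of Theorem 5.1

**Label Cover.** An instance consists of a simple bipartite graph on $U\cup V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $a$ satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. For every $\eta>0$, it is NP-hard to distinguish the following cases, even on biregular graphs with constant degrees and a constant alphabet [4, 11, 15]:

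- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most an $\eta$ fraction of the edges.

We may assume that the graph is $r$-regular for an arbitrarily large constant $r$. Indeed, replace each vertex of degree $d$ by $kd$ copies, for a constant $k$, and join all copies of adjacent vertices. Choosing one random copy of each vertex shows that the optimum does not increase. Now $|U|=|V|\ge r$, and the edges split into $r$ perfect matchings.

In each part we construct an instance, an explicit bound $\bar E\ge E$ with $\bar E>0$, and two thresholds that are at least $(1-\varepsilon/2)\bar E$ apart. The value $m$ is at most the lower threshold in the YES case and at least the upper threshold in the NO case. Shifting $\alpha_0$ by a suitable rational then gives either hardness statement.

#### Part (a)

Fix a small $\zeta>0$ with $1/\zeta$ an integer. Let $\rho(k)$ be the expected absolute value of a sum of $k$ independent uniform signs. Then $\rho(k)\le\sqrt k$ and $\rho(Q)\sim4\gamma_Q$. Averaging over subsets of size $k$ and using the triangle inequality gives

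$$\rho(k)\ge(k/Q)\,\rho(Q)\qquad\text{for }k\le Q.\tag{3}$$

*Limited independence.* For every $\tau>0$ there is a $k_0$ such that $k_0$-wise independent uniform signs $\chi$ reproduce the probability of every halfspace up to $\tau$, in every dimension [10]. For constant $k_0$, such signs have sample spaces constructible in polynomial time [1]. Take $\tau=\zeta^4/16$ and $k_0\ge4$. Every integer vector $c$ then satisfies

$$\|c\|_2/\sqrt3\le\mathbb E|\langle c,\chi\rangle|\le\|c\|_2,\tag{4}$$

$$\mathbb E|\langle c,\chi\rangle|\ge\rho(\|c\|_1)-\zeta^2\|c\|_2.\tag{5}$$

Inequality (4) follows from the second and fourth moments by Hölder's inequality. For fully independent signs, $(\ast)$ gives (5) without the error term. By Chebyshev's inequality and the halfspace property, limited independence changes the expectation by at most

$$2\int_0^\infty\min\big(\tau,\|c\|_2^2/x^2\big)\,dx=\zeta^2\|c\|_2.$$

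*Construction.* Put $h=4/\zeta^3$ and $\eta=\zeta/h^3$. Let $J=(U\cup V)\times\Sigma$, $Q=|U|+|V|$ and $\theta=Q/2$. We list sign vectors $\sigma\in\{\pm1\}^J$ of two types. Each defines the set $\{e:\sigma_e=1\}$.

- *Type I.* Choose one of the $r$ matchings and signs $\chi$ indexed by $V\times\Sigma$. For each matched edge $uv$, set $\sigma_{v,b}=\chi_{v,b}$ and $\sigma_{u,a}=-\chi_{v,\pi_{uv}(a)}$.
- *Type II.* Choose signs $\chi$ indexed by $U\cup V$, and set $\sigma_{x,a}=\chi_x$.

In both types, $\chi$ ranges over the sample space above. We repeat the two lists so that Type II makes up a $\zeta$ fraction. The total length is polynomial.

The function $\varphi$ in (1) is nonincreasing, so it suffices to consider sets $F\subseteq J$ with exactly $Q$ elements. For these,

$$4\varphi(F)=\mathbb E\Big|\sum_{e\in F}\sigma_e\Big|.$$

*YES case.* Let $F$ encode a satisfying labeling. All Type I sums vanish, and (4) gives $4\varphi(F)\le\zeta\sqrt Q$.

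*NO case.* Let $\ell_x$ be the number of labels that $F$ selects at vertex $x$. If $\|\ell\|_2\ge2\sqrt Q/\zeta$, then Type II and (4) already give $4\varphi(F)\ge\sqrt Q\ge\rho(Q)$.

So assume $\|\ell\|_2<2\sqrt Q/\zeta$. Call $x$ *heavy* if $\ell_x>h$. Heavy vertices hold at most $\|\ell\|_2^2/h\le\zeta Q$ selected labels.

For a fixed matching, the Type I sum is $\langle c,\chi\rangle$, where for each matched edge $uv$

$$c_{v,b}=\mathbf 1[(v,b)\in F]-|\{a:(u,a)\in F,\ \pi_{uv}(a)=b\}|.$$

Both terms are nonnegative, so $\|c\|_2\le\|\ell\|_2$. Also $\|c\|_1=Q-2C$, where $C$ counts the pairs $(v,b)$ at which both terms are nonzero.

An edge $uv$ contributes at most $\min(\ell_u,\ell_v)$ to $C$. Matched edges with a heavy endpoint thus contribute at most $\zeta Q$ in total. Every other edge contributes at most $h$. If it contributes at all, then choosing a uniformly random selected label at each vertex satisfies it with probability at least $1/h^2$. Such edges therefore form at most an $\eta h^2$ fraction of all edges. Averaging over the matchings gives

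$$\mathbb EC\le\zeta Q+\eta h^3Q/2\le2\zeta Q,\qquad\text{so}\qquad\mathbb E\|c\|_1\ge(1-4\zeta)Q.$$

By (3) and (5),

$$4\varphi(F)\ge(1-\zeta)\big((1-4\zeta)\rho(Q)-2\zeta\sqrt Q\big)\ge\rho(Q)-7\zeta\sqrt Q.$$

*The gap.* Apply Lemma 4.5 with $\xi=\zeta$. The two thresholds for $m$ differ by at least

$$\rho(Q)/4-2\zeta\sqrt Q-2\zeta,$$

while $E\le\gamma_Q\Lambda\le\bar E:=(1+\zeta)\gamma_Q$. The ratio exceeds $1-\varepsilon/2$ when $\zeta$ is small and $Q\ge2r$ is large.

#### Part (b)

*Graph.* Let $r\ge3$, and choose a prime $K$ with $r<K\le2r$. Let $\mathrm{col}(uv)\in\{1,\dots,r\}\subset\mathbb F_K$ be the index of the matching that contains $uv$. Besides $t$, the graph has two kinds of nodes:

- *label nodes* $(u,x)\in U\times\mathbb F_K$;
- *test nodes* $n=(v,x_0,x_1)\in V\times\mathbb F_K^2$, each adjacent to $t$ and to $(u,x_0+\mathrm{col}(uv)x_1)$ for every neighbor $u$ of $v$.

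Let $M=|V|K^2$ be the number of test nodes and $N$ the number of all nodes. Set $q=1$ and $Q=N$. The sizes $|\mathcal N_1|$ are $r+2$ for test nodes, $rK+1$ for label nodes, and $M+1\ge4(r+2)$ for $t$.

For fixed $v$ and uniform $(x_0,x_1)$, the values $x_0+\mathrm{col}(uv)x_1$ are uniform and pairwise independent. In particular, two distinct label nodes share at most $r$ test nodes.

*Attributes and weights.* Each label node *owns* one attribute for each $a\in\Sigma$. These attributes are zero at all nodes. Each test node has $2(r+2)N$ *gate* attributes, which are $1$ at that node and $0$ elsewhere.

There is a hidden unit for each test node $n=(v,x_0,x_1)$ and each $\chi\in\{\pm1\}^\Sigma$. Its input weights are:

- $\chi(\pi_{uv}(a))$ on the attribute $a$ owned by a label node $(u,x)$ adjacent to $n$;
- $1$ on the gates of $n$;
- $0$ on all other attributes.

Its bias is $-2N$ and its output weight is $-1$. We take $\alpha_0=0$.

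The clean pre-activation of this unit is $0$ at $n$ and $-2N$ at every other test node. At $t$ it is at most $-N$, because $\hat A_{tn}\le1/(2(r+2))$. Each flip changes a pre-activation by at most $1$, so the unit is always inactive except at $n$.

Let $Z_{n,\chi}$ be its pre-activation at $n$, multiplied by $\sqrt{(r+2)(rK+1)}$. A flip at an adjacent label node contributes its input weight to $Z_{n,\chi}$. The flips at $n$ and $t$ together contribute at most $s:=\sqrt{2r}+1$ in absolute value. Hence $|Z_{n,\chi}|\le r+s$. For an explicit scale $\mu>0$, we obtain

$$f=-\mu\,\mathbb E_{n,\chi}[Z_{n,\chi}]_+,\qquad E\le\bar E:=\mu(r+s)/2,$$

where the second bound uses $-R_iS_i/(S_i-R_i)\le(S_i-R_i)/4$.

*YES case.* Each label node $(u,x)$ flips its own attribute for the label $a_u$. Then $Z_{n,\chi}=r\chi(a_v)$, so $m\le-\mu r/2$.

*NO case.* Fix any admissible perturbation. Suppose that a label node flips an attribute it does not own. That attribute is a gate or belongs to another label node, so the flip affects the values $Z_{n,\chi}$ of at most $r$ test nodes. On average over $n$, such flips contribute at most $|U|Kr/M\le1$ to $|Z_{n,\chi}|$.

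Let $Y_{n,\chi}$ be the contribution of the label nodes that flip an attribute they own. Then $\mathbb E_\chi Y_{n,\chi}^2$ is the number of ordered pairs of such neighbors of $n$, including equal pairs, whose labels have the same projection. Assign arbitrary labels to all remaining label nodes, which can only increase this count.

Now label each $u\in U$ by copying the label of an independent uniform node $(u,x)$. By pairwise independence, the average count over test nodes equals the expected count at a uniform $v\in V$ under this labeling. For a fixed labeling, let $k_{v,b}$ be the number of neighbors of $v$ that project to $b$. Since we are in the NO case,

$$\mathbb E_v\sum_bk_{v,b}^2\le r\,\mathbb E_v\max_bk_{v,b}\le\eta r^2.$$

Hence $\mathbb E|Y_{n,\chi}|\le r\sqrt\eta$, and $m\ge-\mu(r\sqrt\eta+1+s)$.

*The gap.* The difference of the two thresholds, divided by $\bar E$, is

$$\frac{r-2r\sqrt\eta-2-2s}{r+s}.$$

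This exceeds $1-\varepsilon/2$ when $\eta$ is small and $r$ is large. ∎
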